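\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Xh}{\hat{\boldsymbol{X}}}
\newcommand{\Xt}{\tilde{\boldsymbol{X}}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}

\title{Compatible GAN Imputation via Decoy Masks:\\ A Short Proof for Extended Missing Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Deng, Han and Matteson that optimal imputation by a Generative Adversarial Network (GAN) is compatible under the Extended Missing At Random (EMAR) and Extended Always Missing At Random (EAMAR) mechanisms. The original proof designs two hint vectors, imports an optimality criterion, and passes from an incomplete mask to the complete one a coordinate at a time. We use a single hint: an incomplete row shows its own mask, and a complete row shows a random decoy. The theorem then follows from the equality case of one entropy inequality, with no induction and no imported criterion. The argument also shows that optimal generators exist and describes all of them. For the original hint, we give a brief proof from the imported criterion, and show by example that true minimax optimality cannot take the place of that criterion.
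\end{abstract}

\section{Introduction}
An imputation method should draw the missing entries of a row from their true distribution given what was observed. \citet{deng} call such an imputation \emph{compatible}. Their main result (Theorem~1) states that an ideal GAN imputer has this property under EMAR, a mechanism more general than Missing Completely At Random (MCAR).

\subsection{Motivation}
In GAN imputation, a generator fills in a row and a discriminator guesses which entries were filled in. The discriminator is helped by a \emph{hint} about the mask. The hint is the analyst's choice: the theorem of \citet{deng} does not name one, and its proof begins by constructing one.

Their hint hides a single bit of the mask, so it compares only neighboring masks. EMAR, however, compares each mask with the complete mask. Most of their proof is spent bridging this difference, with a random subset, a random index, a second hint vector and an iteration through the intermediate masks. A hint that makes the same comparison as EMAR removes all of these.

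\subsection{Related Methods}
Hints were introduced with Generative Adversarial Imputation Nets (GAIN) by \citet{yoon}, whose analysis builds on the optimal discriminator of \citet{goodfellow}. Under a standing MCAR assumption, their Theorem~1 gives the optimality criterion that \citet{deng} import. \citet{fang} treat missingness that depends only on an always observed block of columns, which is a special case of EAMAR. They condition on that block, and our conditioning on the entries marked by the hint extends this idea. \citet{yu} relate GAIN to reducing the mutual information between the completed data and the mask.

Borrowing the distribution of missing entries from complete rows is the complete-case missing value (CCMV) restriction of \citet{little}; see also \citet{tchetgen}. \citet{naf} point out that under EMAR the imputation distribution is identified from complete rows. \citet{dai} learn it with a separate Wasserstein GAN for each mask, and \citet{yang} learn it with an energy score. Both apply incomplete masks to complete rows and train the generator to restore the hidden entries. Our decoy is a close relative of this device, but it enters only through the hint. The generator and the mask-prediction loss remain those of the theorem we are proving.

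\subsection{Our Approach \& Contributions}
This note makes two contributions:
\begin{enumerate}
\item We prove both parts of the theorem directly from the minimax game, using one hint and one inequality (Section~\ref{sec:method}). To our knowledge, this hint and this proof are new.
\item We settle what holds for the original hint (Section~\ref{sec:orig}). The implication derived by \citet{deng} has a three-sentence proof. The corresponding statement about minimax optimal generators is false for that hint, so some change of hint is necessary.
\end{enumerate}

\section{Methodology}\label{sec:method}
We recall the game and the definitions, and then prove the theorem. As in \citet{deng}, the data are taken to be discrete. Continuous features are covered in Remark~2.

\subsection{Conditional Imputation GAN}
Let $\X=(X_1,\dots,X_d)$ be a row of data and $\M\in\{0,1\}^d$ its mask, with $M_j=1$ when $X_j$ is observed. Auxiliary columns on which the GAN conditions are counted as always observed coordinates of $\X$. Write $\x|_{\m}=(x_j:m_j=1)$, and let $\one$ be the complete mask.

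A generator $G$ uses $(\M,\X|_{\M})$ and independent noise to produce a completed row $\Xh$ with $\Xh|_{\M}=\X|_{\M}$. A hint $\bH$ is built from the observed data and further independent randomness. A discriminator $D$ maps $(\Xh,\bH)$ to $[0,1]^d$, and the value function is
\begin{equation}
V(D,G)=\EE\sum_{j=1}^d\Big[M_j\log D_j(\Xh,\bH)+(1-M_j)\log\big(1-D_j(\Xh,\bH)\big)\Big],
\end{equation}
with $0\log0=0$. A generator is \textbf{optimal}, or ideal, if it minimizes $\max_D V(D,G)$. As usual in this theory, neither player is restricted: $D$ can be any function, and $G$ can sample the missing entries from any distribution depending on $(\M,\X|_{\M})$.

Our hint is the \textbf{decoy hint}. Draw $\bU$ uniformly from $\{0,1\}^d$, independently of $(\X,\M,\Xh)$, and put
\begin{equation}\label{eq:hint}
\bH=\begin{cases}\M,&\M\neq\one,\\ \bU,&\M=\one.\end{cases}
\end{equation}

\subsection{Theoretical Analysis}
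We use two textbook facts about the conditional entropy $\Ent(C\mid W)$ of a binary variable $C$:
\begin{itemize}
\item[(a)] $\max_f\EE\big[C\log f(W)+(1-C)\log(1-f(W))\big]=-\Ent(C\mid W)$;
\item[(b)] $\Ent(C\mid W,S)\le\Ent(C\mid S)$, with equality if and only if $C$ and $W$ are independent given $S$.
\end{itemize}
Both hold because $p\log t+(1-p)\log(1-t)$ is maximized only at $t=p$. This makes $\PP(C=1\mid W)$ the almost surely unique maximizer in (a). For (b), apply this to $(W,S)$ with the competitor $\PP(C=1\mid S)$.

\subsubsection{Compatible Imputations}
To a mask $\m$ and values $\x|_{\m}$ attach the two events
\[
A=\{\X|_{\m}=\x|_{\m},\ \M=\m\},\qquad B=\{\X|_{\m}=\x|_{\m},\ \M=\one\}.
\]
Call $(\m,\x|_{\m})$ an \emph{observation} if $\PP(A)>0$. The imputation is compatible at this observation if
\begin{equation}\label{eq:compat}
\Law(\Xh\mid A)=\Law(\X\mid A).
\end{equation}
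It is \textbf{compatible} for a realized sample if \eqref{eq:compat} holds at every row of the sample, and \textbf{always compatible} if \eqref{eq:compat} holds at every observation.

\subsubsection{EMAR and EAMAR - The Main Theorem}
The mechanism is EMAR at an observation if
\begin{equation}\label{eq:emar}
\Law(\X\mid A)=\Law(\X\mid B)=\Law\big(\X\mid \{\X|_{\m}=\x|_{\m}\}\big).
\end{equation}
It is \textbf{EMAR} given a realized sample if \eqref{eq:emar} holds at every row of the sample, and \textbf{EAMAR} if \eqref{eq:emar} holds at every observation. These are the definitions of \citet{deng} in shorter notation. Here, as there, conditioning on $B$ presupposes $\PP(B)>0$.

\medskip
\noindent\textbf{Theorem 1}\ \ \emph{With the hint \eqref{eq:hint}, optimal generators exist. For every optimal generator, EMAR given the realized sample implies that $\Xh$ is compatible for that sample, and EAMAR implies that $\Xh$ is always compatible.}

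\medskip
\noindent\textbf{Proof}: Let $S=(\bH,\X|_{\bH})$. The hint marks only observed entries, so $S=(\bH,\Xh|_{\bH})$, and the pairs $(\Xh,\bH)$ and $(\Xh,S)$ determine each other. By (a) and (b),
\begin{equation}\label{eq:bound}
\max_D V(D,G)=-\sum_j\Ent(M_j\mid\Xh,S)\ \ge\ -\sum_j\Ent(M_j\mid S).
\end{equation}
The right side does not depend on $G$. Equality holds exactly when each $M_j$ is independent of $\Xh$ given $S$.

The value $\bH=\one$ forces $\M=\one$ and so imposes no condition. For $\m\neq\one$, the event $\{S=(\m,\x|_{\m})\}$ is the disjoint union of $A$ and $B\cap\{\bU=\m\}$. On this event, $M_j$ is constant if $m_j=1$, and is the indicator of the second part if $m_j=0$. Since $\bU$ is independent of $(\X,\M)$ and $\Xh=\X$ on $B$, equality in \eqref{eq:bound} is equivalent to
\begin{equation}\label{eq:cc}
\Law(\Xh\mid A)=\Law(\X\mid B)\qquad\text{whenever }\PP(A)>0\text{ and }\PP(B)>0,
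\end{equation}
which is automatic for $\m=\one$.

The generator that completes each observation by a draw from $\Law(\X\mid B)$, or arbitrarily if $\PP(B)=0$, satisfies \eqref{eq:cc}. So the bound is attained, and the optimal generators are exactly those satisfying \eqref{eq:cc}. At any observation where \eqref{eq:emar} holds, \eqref{eq:cc} is \eqref{eq:compat}. This proves both claims. \hfill$\square$

\medskip
The proof is complete. Three remarks describe its scope.

\medskip
\noindent\textbf{Remark 1} (the GAIN criterion). \citet[Eq.~7]{deng} identify ideal generators with those satisfying the following criterion:
\begin{equation}\label{eq:crit}
\text{each $M_j$ is independent of $\Xh$ given the hint.}
\end{equation}
Theorem~1 also covers this meaning of ``ideal''. Under \eqref{eq:crit} we have $\Ent(M_j\mid\Xh,S)=\Ent(M_j\mid\bH)\ge\Ent(M_j\mid S)$, so \eqref{eq:bound} is an equality and the generator is optimal.

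\medskip
\noindent\textbf{Remark 2} (continuous features). Facts (a) and (b) need only $C$ to be discrete. For real-valued features, let $\mu_{\m}=\PP(\X|_{\m}\in\cdot\,,\M=\m)$ and $\nu_{\m}=\PP(\X|_{\m}\in\cdot\,,\M=\one)$. Read the laws given $A$ and $B$ as regular conditional distributions, and the positivity of $\PP(B)$ as $\mu_{\m}\ll\nu_{\m}$. Given $S=(\m,\x|_{\m})$ with $\m\ne\one$, the probability of $\M=\m$ is the density $d\mu_{\m}/d(\mu_{\m}+2^{-d}\nu_{\m})$, which lies in $(0,1)$ $\mu_{\m}$-almost everywhere. The same proof therefore gives \eqref{eq:cc}, and the theorem, at almost every observation.

\medskip
\noindent\textbf{Remark 3} (beyond EMAR). By \eqref{eq:cc}, an optimal generator is compatible at an observation with $\PP(B)>0$ if and only if $\Law(\X\mid A)=\Law(\X\mid B)$. This is the CCMV restriction, which allows some mechanisms that are Missing Not At Random \citep{tchetgen}. For the decoy hint, this answers the question about such mechanisms raised by \citet{deng}.

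\section{Original Hint - Compatibility by Notion of Optimality}\label{sec:orig}
Nothing in this section is needed for Theorem~1. Its purpose is to show that no valid conclusion is lost by changing the hint.

\subsection{Set-up and Methodology}
Let $\Xt$ be the row $\X$ with its missing entries replaced by $*$. \citet{deng} draw a uniform subset $I$ of $\{1,\dots,d\}$ and a uniform index $J\notin I$, independently of $(\X,\M,\Xh)$. We take $I$ to be proper so that $J$ exists. Their two hint vectors together encode
\begin{equation}\label{eq:old}
(I,\ \Xt|_I,\ J,\ \M_{-J}),
\end{equation}
where $\M_{-J}$ is the mask without its $J$th bit.

Call $\m$ \emph{linked} if it is joined to $\one$ by single-bit changes through masks of positive probability. The original proof assumes this tacitly, because it conditions on the masks between $\m$ and $\one$.

\subsection{Results}
The implication established in \citet{deng} is the following.

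\medskip
\noindent\textbf{Proposition 2}\ \ \emph{Suppose that \eqref{eq:crit} holds for the hint \eqref{eq:old}. At every observation with a linked mask, \eqref{eq:emar} implies \eqref{eq:compat}.}

\medskip
\noindent\textbf{Proof}: For hint values with $I=\emptyset$, \eqref{eq:crit} says that $\Law(\Xh\mid\M=\m')$ is the same for any two masks $\m'$ of positive probability that differ in one bit. Hence $\Law(\Xh\mid\M=\m)=\Law(\X\mid\M=\one)$ for linked $\m$, as in \citet[Proposition~2]{yoon}. Conditioning both laws on the values $\x|_{\m}$ gives $\Law(\Xh\mid A)=\Law(\X\mid B)$, and \eqref{eq:emar} turns this into \eqref{eq:compat}. \hfill$\square$

\medskip
The hypothesis of Proposition~2 is very strong. If all masks that occur are linked, the proof shows that $\Xh$ is independent of $\M$. Under EAMAR it also shows that $(\Xh,\M)$ has the law of $(\X,\M)$. So the hypothesis can then be met only when the data are MCAR. Two examples show that linkedness cannot be dropped, and that \eqref{eq:crit} cannot be replaced by optimality. Theorem~1 applies to both data distributions.

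\medskip
\noindent\textbf{Example 1} (an unlinked mask). Let $\X$ be uniform on $\{0,1\}^2$, and let $\M$ be uniform on $\{00,11\}$ and independent of $\X$. The hint \eqref{eq:old} reveals $\M$. Every generator is therefore optimal and satisfies \eqref{eq:crit}, including the incompatible one that always imputes zeros.

\medskip
\noindent\textbf{Example 2} (all masks linked). Let $\X$ be uniform on $\{-1,1\}^3$, and let
\[
\PP(\M=\m\mid\X=\x)=\frac{1+a_{\m}x_1}{8},\qquad a_{110}=\tfrac12,\quad a_{100}=-\tfrac12,\quad a_{\m}=0\text{ otherwise}.
\]
For each $\m$, both this probability and $\PP(\M=\one\mid\X=\x)=1/8$ are positive and depend only on $\x|_{\m}$. Bayes' rule gives EAMAR.

In \eqref{eq:old}, the index $J$ is uniform and $\Xt|_I$ can be computed from $\Xh$ and the rest of the hint. Writing $p_{\m}(\x)=\PP(\Xh=\x,\M=\m)$, fact (a) gives
\[
\max_D V(D,G)=-\frac13\sum_j\Ent(M_j\mid\Xh,\M_{-j})=\frac13\sum_{\{\m,\m'\}}\sum_{\x}\phi\big(p_{\m}(\x),p_{\m'}(\x)\big).
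\]
Here $\{\m,\m'\}$ ranges over unordered pairs differing in one bit, and $\phi(u,v)=u\log\frac{u}{u+v}+v\log\frac{v}{u+v}$. This value is continuous on the compact set of imputation distributions, so optimal generators exist.

Every always compatible generator has $p_{\m}(\x)=(1+a_{\m}x_1)/64$. Modify such a generator on the mask $010$ by imputing the first entry with mean $t$ and, independently, the third entry uniformly. This changes only $p_{010}(\x)$, which becomes $(1+tx_1)/64$. The neighbors of $010$ are $000$, $011$ and $110$, and $\partial_u\phi=\log\frac{u}{u+v}$. The derivative of the value at $t=0$ is therefore
\[
\frac13\sum_{\x}\frac{x_1}{64}\Big(2\log\frac12+\log\frac{1}{2+x_1/2}\Big)=\frac1{48}\log\frac35<0.
\]
A small $t>0$ lowers the value. Thus, with the hint \eqref{eq:old}, no optimal generator is always compatible. By Proposition~2, none satisfies \eqref{eq:crit} either, so the criterion of \citet{yoon} need not characterize optimality outside MCAR.

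\section{Conclusion}
Giving complete rows a decoy mask makes the discriminator compare each incomplete row with the complete rows that share its observed values. One entropy inequality then shows that the optimal generators are exactly those that impute from these complete rows, and EMAR says that doing so is correct. Like the original theorem, the result concerns the population game with a hint and unrestricted players. It makes no claim about training on a finite sample, where complete rows may be scarce.

\end{document}
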